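# ON SATURATION OF THE CRAMÉR-RAO BOUND FOR NON-GAUSSIAN SOURCES: A CUMULANT FORMULA AND A STAIRCASE LAW

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

When $K$ Gaussian sources outnumber the $M$ measurements, the Cramér-Rao Bound (CRB) on their powers saturates, and beyond order $M^2$ sources it is generically infinite. Non-Gaussian sources remain identifiable through higher-order statistics, but their likelihood is intractable. This paper determines their Fisher information whenever no source is well estimated by a linear filter, as is typical for $K\gg M$. The information is an explicit sum with one term per cumulant order, up to a small relative error and a remainder of arbitrarily high order. The result holds for every dictionary and noise level, with constants independent of the dimensions. It requires only that the source law have finite Fisher information and satisfy a Poincaré inequality.

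For random dictionaries we obtain the exact leading term of the CRB. Below the covariance identifiability limit, non-Gaussianity does not lower the saturation level. Above it, the level climbs a staircase with steps of order $(K/M)^q$, where $q$ is the lowest cumulant order that identifies the sources. An unbiased cumulant estimator attains each step.

***Index Terms*—** Sparse Bayesian Learning, Cramér-Rao bounds, non-Gaussian sources, cumulants, underdetermined mixtures, difference co-arrays.

## 1. INTRODUCTION

Sparse Bayesian Learning (SBL) [2] works with the model

$$\mathbf y=\mathbf A\mathbf x+\mathbf w, \tag{1}$$

where $\mathbf A=[\mathbf a_1,\dots,\mathbf a_N]\in\mathbb F^{M\times N}$, $\mathbb F\in\{\mathbb R,\mathbb C\}$, and $\mathbf w$ is white Gaussian noise. The entries of $\mathbf x$ are independent. Their variances $p_1,\dots,p_N$, of which $K$ are nonzero, are the hyper-parameters.

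Koochakzadeh and Pal [1] showed that, for Gaussian $\mathbf x$, the CRB on these hyper-parameters *saturates*: it can stay bounded away from zero as $M$ grows. For $K\ge M$, they bounded the CRB of even the zero elements from below, using the smallest singular value of the active sub-dictionary.

A centered Gaussian law, however, is determined by its covariance. For other laws, cumulants of order $q$ can identify order $M^q$ sources [5, 6]. Is saturation then a property of the underdetermined problem, or only of the Gaussian prior? And how accurately can the additional sources be estimated? Both questions require the Fisher information of a density given by a $K$-fold integral. Moreover, the CRB depends on the *smallest* eigenvalues of the information matrix, which ordinary additive approximations do not resolve.

We answer both questions for $K\gg M$. Theorem 1 gives the Fisher information for every dictionary, with a *relative* error in each direction and a remainder of arbitrarily high order. Theorem 2 inverts it for random dictionaries.

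**Related Work.** The Gaussian CRB for SBL is derived in [3, 4]. Non-Gaussian CRBs are known for small numbers of digitally modulated sources [7], for elliptical observations [8], and for determined mixtures [9]. Sample complexity in independent component analysis is studied in [10, 11]. Moment methods give classical lower bounds on Fisher information [12] and the variance of cumulant-based estimators [13]. To our knowledge, no matching upper bound on the information was known for underdetermined non-Gaussian mixtures. Convergence rates and Edgeworth expansions for the location Fisher information of scalar sums appear in [14, 15, 16].

Our proof borrows Zamir's bound on the information of a linear image [17], the distribution of derivatives over independent summands [18], Barbour's cumulant expansion [19], and the construction of Stein kernels from a Poincaré inequality [20]. It becomes dimension-free through the Marcus–Spielman–Srivastava theorem [21]. Staircases caused by polynomial degree are known in kernel regression [22], and Lemma 5 is a variant of the random matrix results developed there and in [23].

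**Notations.** The symbol $\|\cdot\|$ is the Euclidean norm of a vector, matrix or tensor, $\|\cdot\|_{\rm op}$ is the operator norm, and $\preceq$ is the semidefinite order. A dot between tensors denotes contraction over trailing indices. We write $g^{\langle r\rangle}$ for $g^r$ if $\mathbb F=\mathbb R$, and for $|g|^r$ if $\mathbb F=\mathbb C$. A *test function* is smooth and bounded, with bounded derivatives of all orders.

## 2. STATISTICAL MODEL FOR NON-GAUSSIAN SOURCES

Let $x_j=\sqrt{p_j}\,\xi_j$, where the $\xi_j$ are independent copies of $\xi$, with $\mathbb E\xi=0$ and $\mathbb E|\xi|^2=1$. If $\mathbb F=\mathbb C$, the law of $\xi$ is rotation invariant. Let $\mathcal S$ be the support of $\mathbf p$ and $\mathbf P=\mathrm{diag}(\mathbf p)$. The noise $\mathbf w\sim\mathbb F\mathcal N(\mathbf 0,\sigma^2\mathbf I)$ is independent of $\mathbf x$, and $\sigma>0$. Put

$$\mathbf R=\mathbf A\mathbf P\mathbf A^H+\sigma^2\mathbf I,\qquad \mathbf G=\mathbf A^H\mathbf R^{-1}\mathbf A .$$

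Identify $\mathbb F$ with $\mathbb R^d$, $d\in\{1,2\}$, so that $\zeta=\sqrt d\,\xi$ has identity covariance. We assume the following for all test functions $\varphi$.

**(A1) Finite Fisher information.** $\mathbb E\nabla\varphi(\zeta)=\mathbb E[\rho(\zeta)\varphi(\zeta)]$ for some square-integrable $\rho$.

**(A2) Poincaré inequality.** $\mathrm{Var}\,\varphi(\zeta)\le C_0\,\mathbb E\|\nabla\varphi(\zeta)\|^2$.

Gaussian, Laplace and logistic laws qualify, as does every log-concave law with finite Fisher information. By (A2), all moments are finite.

The number $p_jG_{jj}$ is the fraction of the variance of $x_j$ explained by its best linear estimate. Our small parameter is any $\varepsilon>0$ such that

$$p_jG_{jj}\le\varepsilon^2\quad\text{for all }j. \tag{2}$$

These fractions sum to at most $M$, so $\varepsilon^2=O(M/K)$ when they are comparable.

### 2.1. Review of the Cramér-Rao Bound

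A *direction* is a tangent vector to the parameters $(\mathbf p,\mathbf A,\sigma^2)$, and an overdot denotes the derivative in that direction. Partial derivatives at $p_j=0$ are one-sided. If $f$ is the density of $\mathbf y$, the Fisher information in that direction is $\mathcal I=\mathbb E(\dot f/f)^2$. The Gaussian noise and the finite moments justify all differentiations under the integral below.

When only $\mathbf p$ moves, with $\dot{\mathbf p}=\mathbf v$, we have $\mathcal I=\mathbf v^T\mathbf J\mathbf v$, where $\mathbf J$ is the Fisher Information Matrix. The CRB for $p_i$ is

$$\mathrm{CRB}_i=\big(\min\{\mathbf v^T\mathbf J\mathbf v:\ v_i=1\}\big)^{-1}. \tag{3}$$

It equals $[\mathbf J^{-1}]_{ii}$ when $\mathbf J$ is invertible. With $L$ snapshots it is divided by $L$. For Gaussian sources, $J_{jk}=\eta_{\mathbb F}|G_{jk}|^2$ with $\eta_{\mathbb F}=d/2$ [3, 4].

### 2.2. Cumulant Information Matrices

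Let $\mathbf z=\sqrt d\,\mathbf R^{-1/2}\mathbf y\in\mathbb R^{dM}$ and $\mathbf b_j=\sqrt{p_j}\,\mathbf R^{-1/2}\mathbf a_j$. When differentiating, we keep $\mathbf R^{-1/2}$ fixed at its true value. Let $T_r$ be the directional derivative of the $r$th cumulant tensor of $\mathbf z$, and define

$$V_Q=\sum_{r=2}^Q\frac{\|T_r\|^2}{r!},\qquad \Delta^2=\sum_{j\in\mathcal S}\|\dot{\mathbf b}_j\|^2 .$$

Let $\boldsymbol\kappa_r$ be the $r$th cumulant tensor of $\zeta$, and let $[\mathbf b]$ be the real $dM\times d$ matrix of the map $t\mapsto\mathbf bt$. If only $\mathbf p$ moves, then, with $0^0=1$,

$$T_r=\frac r2\sum_jv_j\,p_j^{r/2-1}\,[\mathbf R^{-1/2}\mathbf a_j]^{\otimes r}\boldsymbol\kappa_r .$$

The matrix $[\mathbf R^{-1/2}\mathbf a_j]^T[\mathbf R^{-1/2}\mathbf a_k]$ acts as multiplication by $G_{jk}$. In the complex case, rotations fix $\boldsymbol\kappa_r$. Hence $\|T_r\|^2/r!=\mathbf v^T\mathbf J^{(r)}\mathbf v$, where

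$$J^{(r)}_{jk}=c_r\,(p_jp_k)^{r/2-1}\,G_{jk}^{\langle r\rangle},\qquad c_r=\frac{r^2\|\boldsymbol\kappa_r\|^2}{4\,r!}. \tag{4}$$

Note that $c_2=\eta_{\mathbb F}$, so $\mathbf J^{(2)}$ is the Gaussian information matrix. For $\mathbb F=\mathbb C$, the odd orders vanish.

## 3. A CUMULANT FORMULA FOR THE FISHER INFORMATION

**Theorem 1.** *Assume (A1) and (A2), and fix $Q\ge2$. There are constants $C,\varepsilon_0>0$, depending only on $Q$ and the law of $\xi$, with the following property. For all $M,N,\mathbf A,\mathbf p,\sigma$ satisfying (2) with $\varepsilon\le\varepsilon_0$, and for every direction,*

$$(1-C\varepsilon)V_Q\ \le\ \mathcal I\ \le\ (1+C\varepsilon)V_Q+C\varepsilon^{2Q-3}\Delta^2. \tag{5}$$

*In particular, with $\mathbf P^\dagger$ the pseudo-inverse of $\mathbf P$,*

$$(1-C\varepsilon)\sum_{r=2}^Q\mathbf J^{(r)}\ \preceq\ \mathbf J\ \preceq\ (1+C\varepsilon)\sum_{r=2}^Q\mathbf J^{(r)}+C\varepsilon^{2Q-1}(\mathbf P^\dagger)^2. \tag{6}$$

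The proof has two parts.

**(i) Upper bound.** Independent groups of sources smooth one another. This bounds the sensitivity of *every* statistic to the parameters (Lemmas 1–3).

**(ii) Lower bound.** A polynomial statistic attains that sensitivity (Lemma 4).

Throughout, $C$ depends only on $Q$ and the law of $\xi$, and may change from line to line.

### 3.1. Smoothing by Groups of Sources

Diagonalize the covariance of the whitened noise and split each eigen-component into sufficiently many independent pieces. After relabeling,

$$\mathbf z=\sum_{j=1}^n\mathbf B_j\zeta_j,\qquad \mathbf B_j=[\mathbf b_j],\qquad \|\mathbf b_j\|\le\varepsilon,\qquad\sum_j\mathbf B_j\mathbf B_j^T=\mathbf I. \tag{7}$$

Each $\zeta_j$ is either an active source or a standard Gaussian. Both kinds satisfy (A1) and (A2).

Let $m_1,\dots,m_r\ge1$, $|m|=\sum_t m_t$, and $a\in\{0,1\}$. Every tensor $T$ of order $|m|+a$ satisfies

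$$\sum_{j_1,\dots,j_r}\big\|(\mathbf B_{j_1}^{\otimes m_1}\otimes\cdots\otimes\mathbf B_{j_r}^{\otimes m_r}\otimes\mathbf I^{\otimes a})^TT\big\|^2\le\varepsilon^{2(|m|-r)}\|T\|^2. \tag{8}$$

To see this, bound all but one copy of each $\mathbf B_{j_t}$ by its operator norm, and sum over the remaining copies using (7). Equality holds if all $m_t=1$.

For a tuple $\mathbf j=(j_1,\dots,j_r)$, write $\mathbf B_{\mathbf j}=\mathbf B_{j_1}\otimes\cdots\otimes\mathbf B_{j_r}$. Applying (8) to each pair of positions gives

$$\sum_{\mathbf j\text{ with a repeated index}}\|\mathbf B_{\mathbf j}^TT\|^2\le r^2\varepsilon^2\|T\|^2. \tag{9}$$

For a function $F$ of $\mathbf z$, let $\partial_jF=\mathbf B_j^T\nabla F$ be its gradient in $\zeta_j$, and let $\|F\|_2^2=\mathbb EF(\mathbf z)^2$. The symbol $\sum'$ denotes a sum over tuples of distinct indices.

**Lemma 1.** *If $r+|m|+a\le3Q$ and $\varepsilon\le\varepsilon_0$, every test function $F$ satisfies*

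$$\sum_{\mathbf j}{}'\ \mathbb E\Big\|\mathbb E\big[\nabla^a\partial_{j_1}^{m_1}\cdots\partial_{j_r}^{m_r}F\,\big|\,\zeta_{j_1},\dots,\zeta_{j_r}\big]\Big\|^2\le C\varepsilon^{2(|m|-r)}\|F\|_2^2 .$$

*Proof.* We use [21, Corollary 1.5]: if $\sum_j\mathbf b_j\mathbf b_j^H=\mathbf I$ and $\|\mathbf b_j\|\le\varepsilon$, then for every integer $g\ge1$ the indices can be partitioned into groups $\mathcal G_1,\dots,\mathcal G_g$ with

$$\Big\|\sum_{j\in\mathcal G_t}\mathbf b_j\mathbf b_j^H\Big\|_{\rm op}\le(g^{-1/2}+\varepsilon)^2 .$$

Take $g=3Q$ and put $\boldsymbol\Sigma_t=\sum_{j\in\mathcal G_t}\mathbf B_j\mathbf B_j^T$. These matrices sum to $\mathbf I$. Thus, for small $\varepsilon_0$,

$$\boldsymbol\Sigma_t\succeq\big[1-(g-1)(g^{-1/2}+\varepsilon)^2\big]\mathbf I\succeq\frac{1}{2g}\mathbf I .$$

Let $\rho_j$ be the function in (A1) for $\zeta_j$. It has mean zero, as $\varphi=1$ shows. Define

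$$\mathbf s_t=\boldsymbol\Sigma_t^{-1}\sum_{j\in\mathcal G_t}\mathbf B_j\rho_j(\zeta_j).$$

These vectors are independent, and $\mathbb E\,\mathbf s_t\mathbf s_t^T\preceq C\boldsymbol\Sigma_t^{-1}\preceq C\mathbf I$.

Put $k=|m|+a$. For a set $U=\{t_1,\dots,t_k\}$ of groups, let $\mathbb E_U$ integrate out the variables in those groups. By (A1), $\mathbb E_{\{t\}}[F\mathbf s_t]=\mathbb E_{\{t\}}\nabla F$. Using this once per group gives

$$\mathbb E_U\nabla^kF=\mathbb E_U[F\,\mathbf s_{t_1}\otimes\cdots\otimes\mathbf s_{t_k}].$$

By independence, the second-moment operator of this tensor product is at most $C\mathbf I$. Pairing with an arbitrary unit tensor and applying Cauchy–Schwarz, we obtain

$$\|\mathbb E_U\nabla^kF\|^2\le C\,\mathbb E_UF^2. \tag{10}$$

Since $r+k\le g$, each tuple $\mathbf j$ avoids some set $U$ of $k$ groups. For that tuple, we may replace $\nabla^kF$ by $\mathbb E_U\nabla^kF$ inside the conditional expectation. Jensen's inequality, (8) and (10) then bound the contribution of all tuples avoiding a given $U$ by $C\varepsilon^{2(|m|-r)}\|F\|_2^2$. There are at most $2^g$ sets $U$. □

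**Lemma 2.** *For every $k\ge2$ there is a square-integrable tensor-valued function $h_k$ such that all test functions satisfy*

$$\mathbb E[\zeta\varphi(\zeta)]=\sum_{r=2}^k\frac{\boldsymbol\kappa_r\cdot\mathbb E\nabla^{r-1}\varphi(\zeta)}{(r-1)!}+\mathbb E\big[h_k(\zeta)\cdot\nabla^k\varphi(\zeta)\big]. \tag{11}$$

*Proof.* Let $h$ be square-integrable. By (A2), the map $\nabla\varphi\mapsto\mathrm{Cov}(h,\varphi)$ is a bounded linear functional in $L^2$. The Riesz theorem gives a square-integrable $\tilde h$ with

$$\mathbb E[h\varphi]=\mathbb Eh\,\mathbb E\varphi+\mathbb E[\tilde h\cdot\nabla\varphi].$$

Start from the coordinates of $\zeta$ and iterate $k$ times. This yields

$$\mathbb E[\zeta\varphi]=\sum_{l<k}\alpha_l\cdot\mathbb E\nabla^l\varphi+\mathbb E[h_k\cdot\nabla^k\varphi]$$

for constant tensors $\alpha_l$, which may be taken symmetric in their last $l$ indices. Now take $\varphi(\zeta)=e^{\mathrm i\langle t,\zeta\rangle}$ and divide by $\chi(t)=\mathbb E\varphi$. Near $t=0$,

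$$-\mathrm i\nabla\log\chi(t)=\sum_{l<k}\alpha_l\cdot(\mathrm it)^{\otimes l}+O(\|t\|^k).$$

Hence $\alpha_l=\boldsymbol\kappa_{l+1}/l!$. In particular, $\alpha_0=0$. □

### 3.2. Near Orthogonality of the Cumulant Orders

**Lemma 3.** *If $\varepsilon\le\varepsilon_0$, every test function $F$ satisfies*

$$\sum_{r=1}^Q\frac{\|\mathbb E\nabla^rF\|^2}{r!}\le(1+C\varepsilon)\|F\|_2^2 .$$

*Proof.* For distinct indices, put $\hat F(\mathbf j)=\mathbb E[F\,\zeta_{j_1}\otimes\cdots\otimes\zeta_{j_r}]$. The entries of the products $\zeta_{j_1}\otimes\cdots\otimes\zeta_{j_r}$, over all $r$ and all increasing tuples, are orthonormal. Bessel's inequality gives

$$\sum_{r=1}^Q\frac1{r!}\sum_{\mathbf j}{}'\,\|\hat F(\mathbf j)\|^2\le\|F\|_2^2. \tag{12}$$

For $k=2$, (11) reads $\mathbb E[\zeta\varphi]=\mathbb E\nabla\varphi+\mathbb E[h_2\cdot\nabla^2\varphi]$. Apply this in each of the variables $\zeta_{j_1},\dots,\zeta_{j_r}$. Then $\hat F(\mathbf j)$ equals $\mathbf B_{\mathbf j}^T\mathbb E\nabla^rF$ plus $2^r-1$ further terms.

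Each further term pairs a product of independent factors $h_2(\zeta_{j_t})$ with a derivative $\partial_{j_1}^{m_1}\cdots\partial_{j_r}^{m_r}F$, where $m_t\in\{1,2\}$ and $|m|>r$. By Cauchy–Schwarz and Lemma 1,

$$\sum_{\mathbf j}{}'\,\|\hat F(\mathbf j)-\mathbf B_{\mathbf j}^T\mathbb E\nabla^rF\|^2\le C\varepsilon^2\|F\|_2^2. \tag{13}$$

The equality case of (8), together with (9), gives

$$\sum_{\mathbf j}{}'\,\|\mathbf B_{\mathbf j}^T\mathbb E\nabla^rF\|^2\ge(1-r^2\varepsilon^2)\|\mathbb E\nabla^rF\|^2.$$

Combine this with (12), (13) and the triangle inequality. □

Define the Appell polynomials $\mathcal A_r(\mathbf z)$ by the formal power series

$$\frac{e^{\langle t,\mathbf z\rangle}}{\mathbb Ee^{\langle t,\mathbf z\rangle}}=\sum_{r\ge0}\frac{\langle t^{\otimes r},\mathcal A_r(\mathbf z)\rangle}{r!}, \tag{14}$$

where each $\mathcal A_r$ is a symmetric tensor and the denominator is evaluated at the true parameters.

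**Lemma 4.** *For any symmetric tensors $W_r$, the polynomial $F=\sum_{r=2}^Q\langle W_r,\mathcal A_r(\mathbf z)\rangle/r!$ satisfies*

$$\|F\|_2^2\le(1+C\varepsilon)\sum_{r=2}^Q\frac{\|W_r\|^2}{r!}.$$

*Proof.* The left side of (14) factors over the summands of (7). Hence $\mathcal A_r(\mathbf z)=\sum_{\mathbf j}\mathbf B_{\mathbf j}X_{\mathbf j}$. Up to the order of its slots, $X_{\mathbf j}$ is a tensor product of Appell polynomials of the individual $\zeta_j$, one for each distinct index in $\mathbf j$. Each factor has mean zero. Therefore terms with different index sets are orthogonal.

Split $F=F_0+F_1$, where $F_0$ collects the tuples of distinct indices. For those tuples, $X_{\mathbf j}=\zeta_{j_1}\otimes\cdots\otimes\zeta_{j_r}$, so

$$\|F_0\|_2^2=\sum_r\frac1{r!}\sum_{\mathbf j}{}'\,\|\mathbf B_{\mathbf j}^TW_r\|^2\le\sum_r\frac{\|W_r\|^2}{r!}.$$

In $F_1$, each index set occurs at most $C$ times, and $\mathbb E\|X_{\mathbf j}\|^2\le C$. By (9), $\|F_1\|_2^2\le C\varepsilon^2\sum_r\|W_r\|^2$. The triangle inequality finishes the proof. □

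### 3.3. Proof of Theorem 1

Let $\mathcal DF$ denote the directional derivative of $\mathbb EF(\mathbf z)$. Thus $\mathcal DF=\mathbb E[F\dot f/f]$.

*Lower bound.* Differentiate the expectation of (14), keeping its denominator fixed. The result is the derivative of the cumulant generating function, so $\mathcal D\mathcal A_r=T_r$. Take $W_r=T_r$ in Lemma 4. Then

$$V_Q=\mathcal DF\le\sqrt{\mathcal I}\,\|F\|_2\le\sqrt{\mathcal I\,(1+C\varepsilon)V_Q},$$

which gives the left side of (5).

*Upper bound.* Let $F$ be a test function. An active source contributes $\mathbb E\langle\dot{\mathbf B}_j\zeta_j,\nabla F\rangle$ to $\mathcal DF$. By (11) with $k=Q$, this contribution equals

$$\sum_{r=2}^Q\frac{\big\langle(\dot{\mathbf B}_j\otimes\mathbf B_j^{\otimes(r-1)})\boldsymbol\kappa_r,\ \mathbb E\nabla^rF\big\rangle}{(r-1)!}+\mathbb E\big\langle h_Q(\zeta_j),\ \dot{\mathbf B}_j^T\nabla\partial_j^QF\big\rangle .$$

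Since $\mathbb E\nabla^rF$ is symmetric, the $r$th summand is $1/r!$ times its inner product with the derivative of $\mathbf B_j^{\otimes r}\boldsymbol\kappa_r$.

The noise and the inactive sources contribute exactly one half of the inner product of their covariance derivative with $\mathbb E\nabla^2F$. For the noise this is the heat equation. For an inactive source it is Taylor's formula in $\sqrt{p_j}$. Neither contributes to $T_r$ for $r\ge3$. Therefore

$$\mathcal DF=\sum_{r=2}^Q\frac{\langle T_r,\mathbb E\nabla^rF\rangle}{r!}+\sum_{j\in\mathcal S}\mathbb E\big\langle h_Q(\zeta_j),\ \dot{\mathbf B}_j^T\nabla\partial_j^QF\big\rangle .$$

Apply Cauchy–Schwarz to both sums. Use Lemma 3 for the first, and Lemma 1 with $r=1$, $m_1=Q$, $a=1$ for the second:

$$|\mathcal DF|\le\Big[(1+C\varepsilon)\sqrt{V_Q}+C\varepsilon^{Q-1}\Delta\Big]\|F\|_2 .$$

Test functions are dense in $L^2$, so the bracket is an upper bound on $\sqrt{\mathcal I}$. The inequality $(u+w)^2\le(1+\varepsilon)u^2+(1+1/\varepsilon)w^2$ now gives the right side of (5).

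If only $\mathbf p$ moves, then $\dot{\mathbf b}_j=v_j\mathbf b_j/(2p_j)$. Hence $\Delta\le\varepsilon\|\mathbf P^\dagger\mathbf v\|$, and (6) follows from (4). □

**Remark 1.** *The relative error is what allows (6) to be inverted. In a direction that leaves all cumulants of order below $q$ unchanged, the errors attached to those orders vanish too.*

**Remark 2.** *Inequality (5) allows $\mathbf A$ to move. It therefore also covers directions of arrival and the mixing matrix in underdetermined independent component analysis.*

## 4. SATURATION OF THE CRB

### 4.1. Zero Elements for an Arbitrary Dictionary

**Corollary 1.** *Under the assumptions of Theorem 1, every $i\notin\mathcal S$ satisfies*

$$\mathrm{CRB}_i\ \ge\ \frac{1-C\varepsilon}{\eta_{\mathbb F}\,G_{ii}^2}\ \ge\ (1-C\varepsilon)\,\frac{\lambda_{\min}(\mathbf R)^2}{\eta_{\mathbb F}\|\mathbf a_i\|^4}.$$

*Proof.* By (3), $\mathrm{CRB}_i\ge1/J_{ii}$. The $i$th diagonal entry of (6), with $Q=2$, gives $J_{ii}\le(1+C\varepsilon)\eta_{\mathbb F}G_{ii}^2$. □

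Thus both bounds of [1] for the zero elements extend to non-Gaussian sources, up to the factor $1-C\varepsilon$.

### 4.2. The Staircase for Random Dictionaries

Let the columns of $\mathbf A$ be independent and uniform on the unit sphere of $\mathbb F^M$. The number of free entries in a cumulant of order $r$ is

$$D_r=\binom{M+r-1}{r}\quad(\mathbb F=\mathbb R),\qquad D_r=\binom{M+r/2-1}{r/2}^2\quad(\mathbb F=\mathbb C,\ r\text{ even}).$$

In both cases $D_r$ is of order $M^r$. Below, $M\to\infty$, and $o(1)$ denotes convergence to zero in probability.

**Lemma 5.** *Fix $r\ge2$, even if $\mathbb F=\mathbb C$. Let $\mathbf H=[(\mathbf a_j^H\mathbf a_k)^{\langle r\rangle}]_{j,k\le n}$, where $n/D_r\to\gamma\in[0,1)$. For every deterministic sequence $\lambda\ge0$ tending to zero,*

$$\max_j\Big|[(\mathbf H+\lambda\mathbf I)^{-1}]_{jj}-\frac1{1-\gamma}\Big|=o(1).$$

*Proof.* The matrix $\mathbf H$ is the Gram matrix of the unit vectors $\phi_j=\phi(\mathbf a_j)$. Here $\phi(\mathbf a)=\mathbf a^{\otimes r}$ in the real case and $\phi(\mathbf a)=(\mathbf a\mathbf a^H)^{\otimes r/2}$ in the complex case. These vectors lie in a real space of dimension $D=D_r$.

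Let $\mathbf g$ be standard Gaussian in $\mathbb F^M$. For $W$ in this space, the degree-$r$ Hermite component of $\langle W,\phi(\mathbf g)\rangle$ has second moment $r!\|W\|^2$ in the real case and $((r/2)!)^2\|W\|^2$ in the complex case. Dividing by $\mathbb E\|\mathbf g\|^{2r}\sim M^r$ gives

$$\mathbb E\phi_j\phi_j^T\succeq(1-o(1))\mathbf I/D.$$

The matrix on the left has trace one. Hence $\mathbb E\phi_j^T\boldsymbol\Lambda\phi_j=\operatorname{tr}\boldsymbol\Lambda/D+o(1)$, uniformly over deterministic $\mathbf 0\preceq\boldsymbol\Lambda\preceq\mathbf I$.

This quadratic form is a $2r$-Lipschitz function of $\mathbf a_j$. By concentration on the sphere [24], it lies within $M^{-1/4}$ of its mean except with probability $2e^{-c\sqrt M}$. A union bound over $j$ is therefore available.

The Schur complement formula gives

$$\frac1{[(\mathbf H+\lambda\mathbf I)^{-1}]_{jj}}=\lambda+\phi_j^T\boldsymbol\Lambda_j\phi_j,\qquad\boldsymbol\Lambda_j=\lambda\Big(\lambda\mathbf I+\sum_{k\ne j}\phi_k\phi_k^T\Big)^{-1}.$$

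For $\lambda=0$, interpret $\boldsymbol\Lambda_j$ as the projection orthogonal to the other vectors. In either case it is independent of $\phi_j$.

First let $\lambda=0$. Then $\operatorname{tr}\boldsymbol\Lambda_j\ge D-n+1$, so all the quadratic forms are positive with probability tending to one. On that event the $\phi_j$ are linearly independent, the traces equal $D-n+1$, and the claim follows. In particular, $\operatorname{tr}\mathbf H^{-1}=O(n)$.

For $\lambda>0$, interlacing gives

$$0\le\operatorname{tr}\boldsymbol\Lambda_j-(D-n+1)\le\lambda\operatorname{tr}\mathbf H^{-1}=o(D),$$

and the claim follows again. □

**Theorem 2.** *Assume (A1) and (A2). Let $p_j=p$ on $\mathcal S$, let $K/M\to\infty$, and put $\tau=\sigma^2+pK/M$. Both $p$ and $\sigma$ may depend arbitrarily on $M$.*

*(a) If $N/D_2\to\gamma<1$, then uniformly over all zero and nonzero elements,*

$$\mathrm{CRB}_i=(1+o(1))\,\frac{\tau^2}{\eta_{\mathbb F}(1-\gamma)}. \tag{15}$$

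*(b) Suppose that $N=K$, or that $N-K\ge D_2$. Let $\mathcal R=\{r\ge2:c_r>0\}$ in the first case, and $\mathcal R=\{r\ge3:c_r>0\}$ in the second. Fix $q\in\mathcal R$. Let $D^-$ be the largest $D_r$ with $r\in\mathcal R$ and $r<q$, or zero if there is none. If $K/D_q\to\gamma<1$ and $D^-/K\to\gamma'<1$, then*

$$\frac1K\sum_{i\in\mathcal S}\mathrm{CRB}_i=(1+o(1))\,\frac{p^2}{c_q}\Big(\frac\tau p\Big)^q\,\frac{1-\gamma'}{1-\gamma}. \tag{16}$$

*Proof.* In part (a), set $q=2$. Put $t=p/\tau\le M/K$. The sample covariance bound for sub-Gaussian vectors [24] gives $\|\mathbf R/\tau-\mathbf I\|_{\rm op}=O(\sqrt{M/K})$ with probability tending to one. On this event, (2) holds with $\varepsilon^2=2t$.

Let $\mathbf H_r=[(\mathbf a_j^H\mathbf a_k)^{\langle r\rangle}]$. For $r\ge3$, set its rows and columns outside $\mathcal S$ to zero. Whitening acts on an order-$r$ cumulant by $(\mathbf R^{-1/2})^{\otimes r}$. Therefore $p^2\mathbf J^{(r)}$ lies between $(1\pm o(1))c_rt^r\mathbf H_r$ in the semidefinite order.

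Since $K$ is polynomial in $M$, the inner products between distinct active columns are all $O(\sqrt{\log M/M})$ with probability tending to one. By Gershgorin's theorem,

$$t\|\mathbf H_{q+1}\|_{\rm op}\le M/K+O\big(M(\log M/M)^{3/2}\big)=o(1).$$

Apply (6) with $Q=q+1$. For some deterministic $\lambda_M\to0$, with probability tending to one,

$$(1-\lambda_M)\mathbf Z\preceq\frac{p^2\mathbf J}{c_qt^q}\preceq(1+\lambda_M)(\mathbf Z+\lambda_M\mathbf I_{\mathcal S}),\qquad\mathbf Z=\sum_{r=2}^q\frac{c_r}{c_q}t^{r-q}\mathbf H_r. \tag{17}$$

Here $\mathbf I_{\mathcal S}$ is the coordinate projection onto $\mathcal S$. For $q=2$ we have $\mathbf Z=\mathbf H_2$, and Lemma 5 proves (a).

For (b), suppose first that $N-K\ge D_2$. The inactive matrices $\mathbf a_j\mathbf a_j^H$ then almost surely span all self-adjoint matrices. Minimizing over the inactive coordinates in (3) removes the term $r=2$ from (17) and changes nothing else.

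In both cases we are left with the $K\times K$ matrix $\mathbf H_q+\mathbf E$, where

$$\mathbf E=\sum_{r\in\mathcal R,\ r<q}\frac{c_r}{c_q}t^{r-q}\mathbf H_r\succeq\mathbf 0,\qquad\operatorname{rank}\mathbf E\le(1+o(1))D^-.$$

It suffices to prove, for $\lambda=0$ and for $\lambda=\lambda_M$, that

$$\frac1K\operatorname{tr}(\mathbf H_q+\mathbf E+\lambda\mathbf I)^{-1}=\frac{1-\gamma'}{1-\gamma}+o(1). \tag{18}$$

*Case $\gamma'=0$.* Dropping $\mathbf E$ and using Lemma 5 gives the upper bound. For the lower bound, choose $\lambda'\ge\lambda$ tending to zero so slowly that $D^-/(K\lambda')\to0$. Then

$$\operatorname{tr}(\mathbf H_q+\mathbf E+\lambda\mathbf I)^{-1}\ge\operatorname{tr}(\mathbf H_q+\lambda'\mathbf I)^{-1}-\frac{\operatorname{rank}\mathbf E}{\lambda'},$$

and Lemma 5 applies again.

*Case $\gamma'>0$.* Now $\gamma=0$, because $D^-/D_q\to0$. Let $\mathbf H=\mathbf H_q+\lambda\mathbf I$. Both $\operatorname{tr}\mathbf H$ and $\operatorname{tr}\mathbf H^{-1}$ equal $K+o(K)$, so

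$$\|\mathbf H^{-1/2}(\mathbf I-\mathbf H)\|^2=o(K).$$

Also, $\|(\mathbf H+\mathbf E)^{-1}\mathbf H^{1/2}\|^2\le\operatorname{tr}\mathbf H^{-1}$. The resolvent identity and Cauchy–Schwarz give

$$\operatorname{tr}(\mathbf H+\mathbf E)^{-1}=\operatorname{tr}(\mathbf I+\mathbf E)^{-1}+o(K).$$

The last trace is at least $K-\operatorname{rank}\mathbf E\ge K-D^--o(K)$.

For the reverse inequality, let $r$ be the order with $D_r=D^-$. Then $\mathbf E\succeq s\mathbf H_r$ with $s\to\infty$. Fix $\delta\in(0,1)$, and let $\mathbf H_0$ be the leading principal submatrix of $\mathbf H_r$ of size $n=\lfloor(1-\delta)D^-\rfloor$. By interlacing and Lemma 5,

$$\operatorname{tr}(\mathbf I+\mathbf E)^{-1}\le K-n+s^{-1}\operatorname{tr}\mathbf H_0^{-1}=K-n+o(K).$$

Letting $\delta\to0$ proves (18). □

**Remark 3.** *Formula (15) does not depend on the source law. As long as the covariance identifies $\mathbf p$ with a fixed margin, all higher-order statistics together give no first-order improvement. Columns of squared norm $M$ are also covered, by replacing $\sigma^2$ with $\sigma^2/M$.*

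**Remark 4.** *Real Laplace sources have cumulants $\kappa_4=3$ and $\kappa_6=30$. For $N=K$ and $\sigma^2=O(p)$, the first steps are as follows.*

| Number of sources | Average $\mathrm{CRB}_i/p^2$, Gaussian | Average $\mathrm{CRB}_i/p^2$, Laplace |
|---|---|---|
| $M\ll K\ll M^2$ | $2(K/M)^2$ | $2(K/M)^2$ |
| $M^2\ll K\ll M^4$ | $\infty$ | $\frac23(K/M)^4$ |
| $M^4\ll K\ll M^6$ | $\infty$ | $\frac4{45}(K/M)^6$ |

*In general, using a fixed fraction of the capacity of the order-$q$ cumulant forces an unbiased estimator to take order $M^{q(q-1)}$ snapshots for constant relative accuracy.*

### 4.3. An Estimator That Attains the Bound

Let $\overline{\mathrm{CRB}}=p^2(\tau/p)^q/(c_q(1-\gamma))$. The corresponding bound for $p_i^{q/2}$ from $L$ snapshots is $(q/2)^2p^{q-2}\,\overline{\mathrm{CRB}}/L$.

**Proposition 1.** *Consider Theorem 2(a) with $q=2$, or Theorem 2(b) with $\gamma'=0$ and $N/D_q\to\gamma$. For $L\ge q$ there is an estimator of $p_i^{q/2}$ that uses only $\mathbf A$, $\sigma$ and $\boldsymbol\kappa_q$, and is unbiased for every $\mathbf p$. For $i\in\mathcal S$, its variance is at most*

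$$\big(1+o(1)+C/L\big)\,(q/2)^2p^{q-2}\,\overline{\mathrm{CRB}}/L .$$

*Proof.* View $\mathbf u=\sqrt d\,\mathbf y$ as a real vector. Its $q$th cumulant is $\sum_jp_j^{q/2}[\mathbf a_j]^{\otimes q}\boldsymbol\kappa_q$, plus a known noise term if $q=2$, which we subtract. Let $W$ be the $i$th dual vector of the $N$ tensors $[\mathbf a_j]^{\otimes q}\boldsymbol\kappa_q$. By Lemma 5,

$$\|W\|^2=\frac{1+o(1)}{\|\boldsymbol\kappa_q\|^2(1-\gamma)}.$$

Following Good [25], let $\omega$ be a primitive $q$th root of unity, and form $\tilde{\mathbf u}=\sum_{l=1}^q\omega^l\mathbf u_l$ from $q$ snapshots. Its cumulants of order below $q$ vanish, and its $q$th cumulant is $q$ times that of $\mathbf u$. Thus $\mathrm{Re}\langle W,\tilde{\mathbf u}^{\otimes q}\rangle/q$ is unbiased for the required cumulant functional. Average it over all ordered choices of $q$ distinct snapshots.

Expand this kernel over the summands of (7). Moments of orders $1,\dots,q-1$ vanish for each summand of $\tilde{\mathbf u}$. After centering, terms with different index sets are therefore orthogonal. As in Lemma 4, the kernel has variance at most $C\tau^q\|W\|^2$.

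By (14), the influence function of a cumulant is the corresponding Appell polynomial. By Lemma 4, its variance here is at most $(1+o(1))\,q!\,\tau^q\|W\|^2$.

Hoeffding's decomposition [26] bounds the variance of a U-statistic by the variance of its influence function divided by $L$, plus $C/L^2$ times the variance of its kernel. The claim follows because (4) gives

$$\frac{q!\,\tau^q}{\|\boldsymbol\kappa_q\|^2(1-\gamma)}=(q/2)^2p^{q-2}\,\overline{\mathrm{CRB}}.\qquad\square$$

### 4.4. Sparse Linear Arrays

Theorem 1 also applies to deterministic arrays, such as the multiple-level nested arrays of [6]. Let the integer sensor positions $n_1,\dots,n_M$ be distinct modulo $N$, and let $[\mathbf a_j]_l=M^{-1/2}e^{2\pi\mathrm in_lj/N}$.

Let $w_s(\ell)$ count the ordered ways to write $\ell$ modulo $N$ as a sum of $s$ positions minus a sum of $s$ positions. This is the weight function of the difference co-array of order $2s$.

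**Corollary 2.** *Assume (A1) and (A2). Let all $p_j=p$, let $\tau=\sigma^2+pN/M$, and suppose $N\ge M^{1+\delta}$ for a fixed $\delta>0$. Suppose that, for a fixed $s_0$, we have $c_{2s_0}>0$ and $w_{s_0}(\ell)\ge1$ for all $\ell$. Then, for any fixed $Q\ge2s_0(1+1/\delta)+1$ and every $i$,*

$$\mathrm{CRB}_i=\Big(1+O\big(\sqrt{M/N}\big)\Big)\frac{p^2}{N^2}\sum_{\ell=0}^{N-1}\Bigg[\sum_{1\le s\le Q/2}c_{2s}\,w_s(\ell)\Big(\frac p{M\tau}\Big)^{2s}\Bigg]^{-1}.$$

*Proof.* Here $\mathbf R=\tau\mathbf I$, so we may take $\varepsilon^2=t=p/\tau\le M/N$. The matrix $p^2\sum_{r\le Q}\mathbf J^{(r)}$ is circulant, and its $\ell$th eigenvalue is $N$ times the bracket.

Since $1/M\ge t^{1/\delta}$, each eigenvalue is at least $c_{2s_0}t^{Q-1}$. After multiplication by $p^2$, the remainder in (6) is $Ct^{Q-1/2}\mathbf I$, which is a relative error of order $\sqrt t$. Inverting (6) and taking the diagonal gives the result. □

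## 5. CONCLUSION

We gave a dimension-free cumulant formula for the Fisher information of heavily underdetermined mixtures. It shows that the saturation found in [1] persists for smooth non-Gaussian sources, and at the same level for random dictionaries below the covariance identifiability limit. Higher-order cumulants keep the CRB of the active sources finite beyond that limit, at a cost of a factor of order $K/M$ per cumulant order.

Two cases are not covered. When $K$ is comparable to $M$ at high signal-to-noise ratio, $\varepsilon$ is not small. For finite-alphabet sources, the information diverges as $\sigma\to0$, so Theorem 1 cannot hold uniformly in the noise.
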